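# How Many Rankings Does a Consider-then-Choose Model Need? A Threshold at 1/e for Logit Demand

Claude

*Autonomous unpublished manuscript*

Consider-then-choose (CTC) models allow customers to differ both in how they rank products and in which products they consider. Jagabathula, Mitrofanov, and Vulcano (2024) showed that CTC models with arbitrarily many rankings coincide with random utility models, and that one ranking is not enough. This leaves open how many rankings are needed when consideration sets are unrestricted and may depend on the ranking.

We study this question for multinomial logit (MNL) demand with $n$ products. The answer changes abruptly when $q$, the probability of a purchase from the full assortment, crosses $1/e$. For fixed $q<1/e$, every MNL model is *exactly* a CTC model with $O(n^2)$ rankings, although exponentially many are needed without consideration sets. When the product weights are within a constant factor of one another, this bound is optimal up to a factor $O(\log^2 n)$, and for fixed $q>1/e$ the number needed is $e^{\Theta(n)}$. The threshold persists when a total variation error $\varepsilon\in[e^{-n},1/2]$ is allowed on every offer set. Below it, $O(\log^2(1/\varepsilon)\log n)$ rankings suffice. Above it, under the same condition on the weights, the number needed grows at least as a power of $1/\varepsilon$.

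*Key words:* consider-then-choose models, consideration sets, multinomial logit, rank-based choice models, lower bounds.

## 1. Introduction

Rank-based choice models describe a market as a mixture of preference orders. They can express any random utility model, but may need a very large number of orders to do so. Even the MNL model, with one parameter per product, needs exponentially many.

Consideration sets offer a way to economize. Two customers with the same ranking can buy different products because they considered different ones. Jagabathula et al. (2024), henceforth JMV, study the most general form of this idea, in which a customer draws a ranking and a consideration set from an arbitrary joint distribution. They analyze the two ends of the resulting family. With no limit on the number of rankings, it equals the random utility class (their Proposition 2). With one ranking, it is their general consideration set (GCS) model, which has strong identification properties but is strictly smaller (their Propositions 4 and 6–8). On their retail data, neither end predicts uniformly better than the other.

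These findings invite a quantitative question: how much variation in preferences can be replaced by variation in consideration? Counting parameters says little. Each ranking carries its own distribution over $2^n$ consideration sets, so $n$ rankings already supply more parameters than there are free choice probabilities. The usual bounds for rank-based models do not apply either, because one ranking now generates exponentially many behaviors.

We address the question for the MNL model, the main ground truth in JMV's simulations. For products of comparable weight, the answer depends on the share of the no-purchase option. If that share is fixed above $1-1/e\approx 63.2\%$, consideration sets reduce the number of rankings from exponential to roughly quadratic with no error at all. If it is fixed below this value, the number stays exponential however the consideration sets are distributed.

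### 1.1. Summary of results

Let $q$ be the probability of a purchase when all $n$ products are offered. Constants may depend on $q$.

- **Exact representation below the threshold.** If $q<1/e$, every MNL model is a CTC model with $O(n^2)$ rankings. More generally, $O(L^2\ln(en/L))$ rankings and consideration sets of size at most $L$ give error at most $q^{L+1}$ (Proposition 1). No other condition on the weights is needed.
- **An exponential lower bound above the threshold.** If $q>1/e$ and no product accounts for more than a fraction $1/n_*$ of full-assortment sales, then error $\varepsilon$ requires at least $c\exp(c\min\{n_*,\ln(1/\varepsilon)\})$ rankings, for a constant $c>0$ (Proposition 2).
- **Near-optimality of the quadratic bound.** For fixed $q$ and weights within a constant factor of one another, an exact representation needs $\Omega(n^2/\log^2 n)$ rankings (Proposition 3).

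Section 2 discusses earlier work. Section 3 defines the model and states the results, and Section 4 concludes. Appendix A1 collects preliminaries, and Appendix A2 contains the proofs.

## 2. Literature review

Manzini and Mariotti (2014) combine one ranking with independent consideration of each product, and Aguiar (2017) allows dependence across products. Aouad et al. (2021) show that restrictions on rankings and consideration sets can make assortment optimization tractable. Barseghyan et al. (2021) and Aguiar et al. (2023) study identification when both components vary. Akchen and Mitrofanov (2023) examine the explanatory power of consideration sets when the final choice is uniformly random. The closest work is JMV, whose model we use. To our knowledge, this literature does not determine how many rankings logit demand requires.

A second stream studies small families of rankings without consideration sets. Farias et al. (2013) and Chierichetti et al. (2021) obtain sparse approximations by sampling. In particular, $O(n/\varepsilon^2)$ rankings approximate any random utility model on all offer sets. Chierichetti et al. (2021, 2026) also prove lower bounds on description length in bits. These do not bound our count, because a single consideration set distribution can hold arbitrarily many bits.

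For uniform choice without an outside option, the corresponding objects are min-wise independent permutations. Broder et al. (2000) show that exact families are exponentially large, while constant relative error is achievable with quadratically many permutations. Alon et al. (2007) give lower bounds for the approximate problem. Proposition 1 attains a quadratic count with zero error.

We borrow several tools. The flow representation of random utility is due to Block and Marschak (1960), Falmagne (1978), and Fiorini (2004). Our sampling step follows the pattern of Broder et al. (2000), after atypical terms are discarded as in soft covering arguments (Han and Verdú 1993). Correcting an approximation until it is exact resembles the approach of Kumar et al. (2014). Extrapolating generating functions by complex analysis is familiar from population recovery (Moitra and Saks 2013). What we add is the obstruction that appears at $1/e$, a construction showing that polynomially many rankings suffice below it, and the near-quadratic lower bound.

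## 3. Model specification and technical results

### 3.1. Model description

Let $N=\{1,\dots,n\}$ be the products and $0$ the no-purchase option. A CTC model is a distribution over pairs $(\sigma,C)$, where $\sigma$ ranks $N\cup\{0\}$ and $C\subseteq N$. Offered $S\subseteq N$, the customer selects the best element of $(S\cap C)\cup\{0\}$ according to $\sigma$. Any dependence between $\sigma$ and $C$ is allowed.

An MNL model has weights $v_1,\dots,v_n>0$ and $v_0=1$. Writing $v(S)=\sum_{i\in S}v_i$ and $V=v(N)$, we have

$$\mathbb P_j(S)=\frac{v_j}{1+v(S)}\quad\text{for } j\in S\cup\{0\},\qquad q=\frac{V}{1+V}.$$

We measure the distance between two choice models by

$$\operatorname{dist}(\mathbb P,\mathbb Q)=\max_{S\subseteq N}\ \frac12\sum_{j\in S\cup\{0\}}|\mathbb P_j(S)-\mathbb Q_j(S)|.$$

For $0\le\varepsilon<1$, let $K(\mathbb P,\varepsilon)$ be the smallest number of distinct rankings in a CTC model within distance $\varepsilon$ of $\mathbb P$. The GCS models are those with $K(\mathbb P,0)=1$.

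Two elementary bounds provide a baseline. By Carathéodory's theorem, every random utility model has $K(\mathbb P,0)\le n2^{n-1}+1$. If all customers must consider all products, every MNL model needs at least

$$\lceil n/2\rceil\binom{n}{\lfloor n/2\rfloor}\tag{1}$$

rankings for an exact representation, whatever the value of $q$ (see Appendix A1).

### 3.2. Representation below the threshold

Our first result shows that consideration sets remove the exponential barrier (1) when purchases are infrequent enough.

**Proposition 1.** *For every $\bar q\in(0,1/e)$ there is a constant $D$ with the following property. Let $\mathbb P$ be an MNL model with $q\le\bar q$, and let $L\in\{1,\dots,n\}$. There is a CTC model $\mathbb Q$ with at most*

$$D\,L^2\ln(en/L)$$

*rankings and consideration sets of size at most $L$ such that $\operatorname{dist}(\mathbb P,\mathbb Q)\le q^{L+1}$. All its rankings place the no-purchase option last. If $L=n$, then $\mathbb Q=\mathbb P$.*

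The proof assigns to each consideration set only those rankings in which it has enough members near the bottom. This keeps the customers who share a ranking from overproducing any one pattern of substitution. The remaining discrepancies are removed by adjusting weights, from the largest consideration sets to the smallest.

Because the no-purchase option is last, JMV's Proposition 4 applies. For $L=n$, the consideration set distribution is therefore the unique one compatible with the no-purchase probabilities. All the savings come from how rankings are attached to those sets.

A small $q$ does not suffice outside the MNL class. Suppose a fraction $q$ of customers accept every product, in uniformly random order, and the rest never buy. This model needs the number of rankings in (1) even with unrestricted consideration sets (see Appendix A1).

### 3.3. A lower bound above the threshold

We next show that $1/e$ cannot be replaced by a larger constant. Let $n_*=V/\max_j v_j$, which equals $n$ when the weights are equal.

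**Proposition 2.** *For every $q\in(1/e,1)$ there is $c>0$ such that every MNL model with purchase probability $q$ satisfies, for all $0\le\varepsilon<1$,*

$$K(\mathbb P,\varepsilon)\ \ge\ c\,\exp\big(c\min\{n_*,\ \ln(1/\varepsilon)\}\big),$$

*where $\ln(1/0)=\infty$.*

An informal calculation explains the constant. Take equal weights and $m\ll n$. A fraction of order $q^m$ of the customers accept exactly $m$ products. If there are few rankings, a typical set of $m$ products is spread evenly along each of them. The first $(1-x)m$ choices of such a customer then lie in the top $1-x$ fraction of her ranking.

For any one ranking, the MNL model gives the latter event probability about $(q(1-x))^{(1-x)m}$. The number of rankings must therefore be at least about

$$\frac{q^m}{(q(1-x))^{(1-x)m}}=\exp\big(m\,[\,x\ln(eq)-O(x^2)\,]\big).$$

For small $x$, this grows exponentially in $m$ when $q>1/e$. The proof also shows that approximate choice probabilities determine the probabilities of these events accurately enough.

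### 3.4. Near-optimality of the quadratic bound

**Proposition 3.** *Let $\mathbb P$ be an MNL model with $n\ge2$, let $p=\min_{j\in N}\mathbb P_j(N)$, and let*

$$r=1+\left\lceil\frac{\ln(n^2/p)}{\ln(1+np/2)}\right\rceil .$$

*Then $K(\mathbb P,0)>n^2/(2r^2)$.*

If $q$ is fixed and the product weights are within a constant factor of one another, then $n_*=\Theta(n)$ and $r=O(\log n)$. Taking $L=\min\{n,\lceil\ln(1/\varepsilon)\rceil\}$ in Proposition 1, we obtain the following summary.

**Corollary 1.** *Fix $q\in(0,1)$ and an upper bound on $\max_{i,j\in N}v_i/v_j$. There are constants $c,D>0$ such that every MNL model with these parameters and $n\ge2$ satisfies the following, for all $\varepsilon\in[e^{-n},1/2]$.*

| | Exact representation | Error $\varepsilon$ |
|---|---|---|
| $q<1/e$ | $cn^2/\ln^2 n\le K(\mathbb P,0)\le Dn^2$ | $K(\mathbb P,\varepsilon)\le D\ln^2(1/\varepsilon)\ln n$ |
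| $q>1/e$ | $ce^{cn}\le K(\mathbb P,0)\le n2^{n-1}+1$ | $K(\mathbb P,\varepsilon)\ge c\,\varepsilon^{-c}$ |

## 4. Conclusion

JMV's equivalence between CTC and random utility models places no limit on the number of rankings. For logit demand with fixed $q<1/e$, it can be strengthened to use only $O(n^2)$ of them. Even exact choice probabilities on all offer sets cannot then reject a population with that many preference orders. For comparable weights, this is nearly the best possible, and no subexponential bound holds for fixed $q>1/e$.

Our results count rankings, and the consideration set distribution may still have exponential support. Proposition 1 is an existence result with a large, unoptimized constant, and it does not supply an estimator. The case $q=1/e$ and the $\log^2 n$ gap remain open.

## A1. Preliminaries on Lists and Flows

A *list* is a possibly empty sequence of distinct products. The list of a customer $(\sigma,C)$ consists of the members of $C$ ranked above $0$, in the order $\sigma$. She buys the first offered product on it, if there is one. Her list is a subsequence of $\sigma$. Conversely, any distribution over subsequences of $K$ orderings of $N$ is a CTC model with at most $K$ rankings, each with $0$ last.

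For $j\notin A$, a list *passes through* the pair $(A,j)$ if its first $|A|$ entries form the set $A$ and its next entry is $j$. The *level* of the pair is $|A|+1$. Its *flow* $f(A,j)$ is the probability that the list passes through it. For $j\in S$,

$$\mathbb P_j(S)=\sum_{A\subseteq N\setminus S}f(A,j).\tag{A1}$$

By Möbius inversion, flows and choice probabilities determine each other.

To generate the MNL model, draw independent exponential times with rates $v_0,\dots,v_n$, and list the products that arrive before $0$ in order of arrival. We call this the *logit list*. Once the set $A$ has been listed, the next arrival is $j\in(N\setminus A)\cup\{0\}$ with probability

$$\frac{v_j}{1+V-v(A)}.\tag{A2}$$

Define

$$w_i(t)=e^{v_it}-1,\qquad g_A(t)=e^{-(1+V)t}\prod_{i\in A}w_i(t),\qquad \lambda(A)=\int_0^\infty g_A(t)\,dt .$$

Here $g_A(t)$ is the probability that the arrivals by time $t$ are exactly $A$. Hence $\lambda(A)$ is the probability that the entries of the logit list form the set $A$, and the MNL flows are

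$$f(A,j)=v_j\lambda(A)>0.\tag{A3}$$

A list passes through at most one pair per level, so counting the pairs with $|A|=\lfloor n/2\rfloor$ gives (1). The same count applies to the example at the end of Section 3.2. There all flows are positive, and they sum to $q$ at both level $1$ and level $n$. Every nonempty list in an exact representation must therefore contain all products, so each ranking contributes at most one such list.

From now on, $f$ denotes the MNL flows. Let $\varphi(x)=x/(e^x-1)$, which satisfies $\varphi(0^+)=1$ and $-1\le\varphi'\le0$. Let

$$R_A(t)=\sum_{i\in A}\frac{v_i}{1-e^{-v_it}},\qquad\text{so that}\qquad g_A'=(R_A-1-V)\,g_A .$$

Since $tR_A(t)=\sum_{i\in A}(\varphi(v_it)+v_it)$, we have

$$|A|\le tR_A(t)\le |A|+Vt,\qquad\text{and } tR_A(t)\text{ is nondecreasing.}\tag{A4}$$

## A2. Proofs of Technical Results

### A2.1. The upper bound

In this subsection, let $\gamma=1-(e-1)\bar q/(1-\bar q)\in(0,1)$ and $\eta=\gamma/100$. The assumption $q\le\bar q<1/e$ gives

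$$V<0.6\qquad\text{and}\qquad 1+V\ge eV+\gamma.\tag{A5}$$

The first lemma reduces exact representation to two families of inequalities.

**Lemma A1.** *For each pair $(C,k)$ of level at most $L$, let $\mu_{C,k}$ be a nonnegative measure on lists consisting of an ordering of $C$ followed by $k$. Define the load of $(A,j)$ as the total mass that the measures $\mu_{C,k}$ with $(C,k)\ne(A,j)$ give to lists passing through $(A,j)$. Suppose that, for every pair of level at most $L$, the mass of $\mu_{A,j}$ is at least $f(A,j)$ and the load is at most $f(A,j)$.*

*Then some probability distribution on the supports of these measures and the empty list has flows equal to $f$ at all levels up to $L$.*

*Proof:* Only measures of higher level contribute to a load. We choose multipliers $x_{A,j}\in[0,1]$ in decreasing order of level. When $(A,j)$ is reached, the scaled measures of higher level send a flow between $0$ and $f(A,j)$ through it. Some $x_{A,j}\in[0,1]$ therefore makes $x_{A,j}\mu_{A,j}$ supply exactly the remainder.

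The measure $\sum x_{A,j}\mu_{A,j}$ has the required flows. Its total mass is $\sum_j f(\emptyset,j)=q$, and we give mass $1-q$ to the empty list. □

Next we locate the arrival time of option $0$, given the set of listed products. Let

$$T_C=\{t>1/200:\ t\,(R_C(t)-1-V)^2\le200\}.$$

**Lemma A2.** *For every $C\subseteq N$:*

1. $\int_{T_C}g_C\ge0.98\,\lambda(C)$.
2. *If $t\in T_C$, then $(|C|+1)/800\le t\le800(|C|+1)$.*
3. *If $t\in T_C$, $t\le\tau\le(1+\eta)t$, and $\tau\ge10^4/\gamma^2$, then $R_C(\tau)\ge1+V-\gamma/4$.*

*Proof:* Put $s=R_C-1-V$. By (A4), $-tR_C'\le R_C$. Integration by parts, in which the boundary terms vanish, gives

$$\int ts^2g_C=\int ts\,g_C'=-\int(s+tR_C')\,g_C\le\int(R_C-s)\,g_C\le2\lambda(C).$$

Also, $e^{(1+V)t}g_C(t)$ is nondecreasing, so $\lambda(C)\ge\int_t^\infty g_C\ge g_C(t)/2$. Under the density $g_C/\lambda(C)$, each of the events $ts^2>200$ and $t\le1/200$ thus has probability at most $0.01$. This proves part 1.

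For $t\in T_C$, (A4) gives $|C|+1\le2t+\sqrt{200t}+1\le402t$. If $t>2|C|$, it also gives $s<-1/2$, so $t\le800$. This proves part 2.

In part 3 we have $t\ge5000/\gamma^2$, so $R_C(t)\ge1+V-\gamma/5$. By (A4),

$$R_C(\tau)\ge R_C(t)/(1+\eta)\ge1+V-\gamma/5-2\eta\ge1+V-\gamma/4.\qquad\square$$

We now define random rankings. For a scale $\tau>0$, let $U_1,\dots,U_n$ be independent, where $U_i$ has density $v_ie^{-v_is}/(1-e^{-v_i\tau})$ on $(0,\tau)$. Products will be ranked by increasing $U_i$.

Call $i$ *light* if $v_i\tau\le16$, and *heavy* otherwise. Set $c_i=e^{v_iU_i}$ for light products and $c_i=0$ for heavy ones. For $0\le u\le\tau$, define

$$X(u)=\sum_{i\in N:\ U_i>\tau-u}\ln\big(1+w_i(\tau)e^{c_i}\big),\qquad Y_C(u)=\sum_{i\in C:\ U_i>\tau-u}c_i .$$

Given a constant $M$, we say that $C$ is *good* for $U$ if $X(u)-Y_C(u)\le\ln M$ for all $u\in[0,\tau]$. The next lemma is where the threshold is needed.

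**Lemma A3.** *There is $M$, depending only on $\gamma$, such that $C$ is good with probability at least $0.99$ whenever $\tau\le10^4/\gamma^2$ or $R_C(\tau)\ge1+V-\gamma/4$.*

*Proof:* We first bound the contribution of each product to $X$, and then compare $X$ with $Y_C$.

*Light products.* For $w\ge0$,

$$1+we^{1+w}\le(1+w)e^{(e-1)w}.\tag{A6}$$

Indeed, comparing the coefficients of $w^k$ for $k\ge1$ reduces this to $e\le(e-1)^{k-1}(1+(e-1)/k)$. This holds with equality for $k=1$, directly for $k=2$, and for $k\ge3$ because $(e-1)^2>e$.

Fix a light product $i$, and write $w=w_i(\tau)$ and $\psi(c)=\ln(1+we^c)$. The function $\psi$ is convex, $\psi(0)=v_i\tau$, and $0\le c_i\le1+w$. By (A6), $\psi(1+w)-\psi(0)\le(e-1)w$, so

$$\psi(c_i)\le v_i\tau+(e-1)\frac{w}{1+w}\,c_i .$$

The density of $U_i$ is decreasing, so $\Pr(U_i>\tau-u)\le u/\tau$. Moreover,

$$\mathbb E\big[c_i\mathbf 1[U_i>\tau-u]\big]=\frac{v_iu}{1-e^{-v_i\tau}}=v_iu\,\frac{1+w}{w}.\tag{A7}$$

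Thus the contribution of $i$ to $X(u)$ has mean at most $e\,v_iu$. It never exceeds $16+e^{16}$.

*Heavy products.* Let $x=v_i\tau>16$. The contribution of $i$ is

$$x\,\mathbf 1[U_i>\tau-u]\ \le\ x\,\mathbf 1[U_i>\max\{\tau-u,\tau/4\}]+\tfrac43v_iu.\tag{A8}$$

The indicator on the right has probability at most $v_iu\,e^{-x/4}/(1-e^{-x})$. The first term on the right therefore has mean at most $0.3v_iu$ and second moment at most $5v_iu$.

*Comparison.* Let $H$ be the total weight of the heavy products, and put $a=eV-1.01H\in[0,2]$. Replace each heavy contribution by the right side of (A8). Since $0.3+4/3<e-1.01$, this gives a nondecreasing process $\bar X\ge X$ with

$$\mathbb E\bar X(u)\le au,\qquad \operatorname{Var}\bar X(u)=O(u),$$

where the implied constant is absolute.

Suppose that $R_C(\tau)\ge1+V-\gamma/4$. By (A7) and (A5),

$$\mathbb EY_C(u)\ge(R_C(\tau)-1.01H)\,u\ge\max\{a+3\gamma/4,\ 1/2\}\,u .$$

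Also, $\operatorname{Var}Y_C(u)\le e^{16}\,\mathbb EY_C(u)$. By Chebyshev's inequality, the bounds

$$\bar X(u)\le(a+\eta)u,\qquad Y_C(u)\ge(1-\eta)(a+3\gamma/4)u\tag{A9}$$

fail at a given $u$ with probability $O(1/(\eta^2u))$.

Consider the grid points $\tau(1+\eta)^{-i}$, $i\ge0$, that are at least some value $u_*$. Their failure probabilities sum to $O(1/(\eta^3u_*))$. Choose $u_*\ge10^4/\gamma^2$, depending only on $\gamma$, so that this sum is at most $0.005$.

If (A9) holds at all these points, take any $u\in[2u_*,\tau]$ and let $u'\ge u_*$ be the largest grid point not exceeding $u$. By monotonicity,

$$X(u)\le(1+\eta)(a+\eta)u'\le(1-\eta)(a+3\gamma/4)u'\le Y_C(u).$$

For the remaining values of $u$, Markov's inequality gives $\bar X(\min\{\tau,2u_*\})\le800u_*$ with probability at least $0.995$. Hence $M=e^{800u_*}$ works. If $\tau\le10^4/\gamma^2$, this last step covers all of $[0,\tau]$ and needs no assumption on $R_C$. □

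For $j\notin A$ and $B\subseteq N\setminus(A\cup\{j\})$, write $AjB=A\cup\{j\}\cup B$. Let $A\prec j\prec B$ denote the event that $U_i<U_j$ for all $i\in A$ and $U_i>U_j$ for all $i\in B$. The next lemma bounds the load created by one ranking, first in the worst case and then on average.

**Lemma A4.** *Let $t\le\tau\le(1+\eta)t$ and $j\notin A$. For every $U$ with distinct coordinates,*

$$\sum_B g_{AjB}(t)\,\mathbf 1[A\prec j\prec B,\ AjB\text{ is good}]\le e^{16}M\tau\,v_j\,g_A(t).\tag{A10}$$

*Moreover,*

$$\sum_B g_{AjB}(t)\Pr(A\prec j\prec B)\le1.01\,v_j\int_0^t g_A(s)\,e^{-0.99(t-s)}\,ds.\tag{A11}$$

*Proof:* Fix $u\in[0,\tau]$, let $J=\{i:U_i>\tau-u\}$, and let $A'$ be disjoint from $J$. If $B'\subseteq J$ and $A'\cup B'$ is good, then $1\le Me^{-X(u)}\prod_{i\in B'}e^{c_i}$. Consequently,

$$\sum_{B'\subseteq J:\ A'\cup B'\text{ good}}\ \prod_{i\in B'}w_i(t)\le Me^{-X(u)}\prod_{i\in J}\big(1+w_i(\tau)e^{c_i}\big)=M.\tag{A12}$$

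To prove (A10), assume that all of $A$ precedes $j$, since otherwise the sum is zero. Recall that $g_{AjB}=g_A\,w_j\prod_{i\in B}w_i$.

- If $j$ is light, apply (A12) with $u=\tau-U_j$ and $A'=A\cup\{j\}$, and use $w_j(t)\le e^{16}v_j\tau$.
- If $j$ is heavy, increase this $u$ slightly so that $J$ gains only $j$. Apply (A12) with $A'=A$ and $B'=B\cup\{j\}$, and use $1\le v_j\tau$.

For (A11), put $\kappa=\tau/t$. The variable $U_i/\kappa$ has distribution function

$$G_i^\kappa(s)=\frac{1-e^{-\kappa v_is}}{1-e^{-\kappa v_it}},\qquad 0<s<t.$$

Conditioning on $U_j/\kappa=s$ shows that the left side of (A11) equals

$$e^{-(1+V)t}\int_0^t w_j(t)\,(G_j^\kappa)'(s)\prod_{i\in A}w_i(t)G_i^\kappa(s)\prod_{i\in N\setminus(A\cup\{j\})}\big(1+w_i(t)(1-G_i^\kappa(s))\big)\,ds .$$

We have $\partial_\kappa\ln G_i^\kappa(s)=(\varphi(\kappa v_is)-\varphi(\kappa v_it))/\kappa\in[0,v_i(t-s)]$. Hence $G_i^1\le G_i^\kappa\le G_i^1e^{\eta v_i(t-s)}$. Direct differentiation also gives $(G_j^\kappa)'\le\kappa\,(G_j^1)'$. Replacing $\kappa$ by $1$ therefore costs a factor of at most $(1+\eta)e^{\eta V(t-s)}$ in the integrand.

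At $\kappa=1$, the three kinds of factors are $v_je^{v_j(t-s)}$, $w_i(s)e^{v_i(t-s)}$, and $e^{v_i(t-s)}$. Their product with $e^{-(1+V)t}$ is $v_jg_A(s)e^{-(t-s)}$. Since $\eta\le0.01$, (A11) follows. □

**Proof of Proposition 1:** We construct the measures of Lemma A1 at random.

*Step 1: A set of products to rank last.* Let $\pi_k=1/(4L)+v_k/4$, and let $Z_0$ contain each product $k$ independently with probability $\pi_k$. Set $Z=Z_0$ if $\sum_{k\in Z_0}v_k/\pi_k\le8$, and $Z=\emptyset$ otherwise. For a pair $(C,k)$ of level at most $L$, we claim that

$$\zeta(C,k):=\Pr(k\in Z,\ Z\cap C=\emptyset)\ge\pi_k/4.\tag{A13}$$

Condition on $k\in Z_0$, and note that $v_k/\pi_k\le4$. The set $Z_0$ meets $C$ with probability at most $(1+V)/4$. By Markov's inequality, $\sum_{i\in Z_0\setminus\{k\}}v_i/\pi_i$ exceeds $4$ with probability at most $V/4$. These two probabilities sum to less than $3/4$, which proves the claim.

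*Step 2: Rankings and measures.* Let $\tau_\ell=(1+\eta)^\ell/200$ and $I_\ell=(\tau_{\ell-1},\tau_\ell]$. The index $\ell$ runs from $1$ to the first value with $\tau_\ell\ge800L$, so $\tau_\ell\le808L$ throughout. Put $\lambda_\ell(C)=\int_{I_\ell\cap T_C}g_C$.

For $|C|<L$, Lemma A2 gives $\sum_\ell\lambda_\ell(C)\ge0.98\lambda(C)$. If $\lambda_\ell(C)>0$, then Lemmas A2 and A3 show that $\tau_\ell\ge(|C|+1)/800$ and that $C$ is good at scale $\tau_\ell$ with probability at least $0.99$.

Let $\Lambda=\ln(en/L)$, and let $D_0\ge15$ be a constant to be chosen. For each $\ell$, draw

$$K_\ell=\big\lceil D_0\Lambda L\sqrt{L\tau_\ell}\,\big\rceil$$

samples $(U,Z)$, with $U$ at scale $\tau_\ell$ and all draws independent. A sample defines a ranking: first $N\setminus Z$ by increasing $U_i$, then $Z$ in any fixed order, then $0$. Summing a geometric series, the number of rankings is $O(D_0L^2\Lambda/\eta)$.

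For each pair $(C,k)$ of level at most $L$, a sample at scale $\tau_\ell$ adds to $\mu_{C,k}$ the mass

$$\frac{1.2}{K_\ell}\cdot\frac{v_k\lambda_\ell(C)}{\zeta(C,k)}\cdot\mathbf 1[k\in Z,\ Z\cap C=\emptyset,\ C\text{ is good}].$$

It places this mass on the list formed by $C$ in increasing order of $U_i$, followed by $k$. Whenever the mass is positive, this list is a subsequence of the sample's ranking.

*Step 3: Expectations.* By (A3), the expected mass of $\mu_{C,k}$ is at least

$$1.2\cdot0.99\cdot0.98\,f(C,k)\ge1.1\,f(C,k).$$

A list from $\mu_{C,k}$ contributes to the load of $(A,j)$ exactly when $C=AjB$ and $A\prec j\prec B$ for some $B$. Summing over $k$ and using (A11), the expected load is at most

$$1.2V\sum_\ell\int_{I_\ell}\sum_B g_{AjB}(t)\Pr\nolimits_{\tau_\ell}(A\prec j\prec B)\,dt\ \le\ 1.2V\,\frac{1.01}{0.99}\,v_j\lambda(A)\ \le\ 0.75\,f(A,j).$$

*Step 4: Concentration.* Fix a pair $(A,j)$ of level $d\le L$. By (A13), one sample at scale $\tau_\ell$ adds at most $20Lf(A,j)/K_\ell$ to the mass of $\mu_{A,j}$. By (A13), the bound $\sum_{k\in Z}v_k/\pi_k\le8$, and (A10), it adds at most $40e^{16}M\tau_\ell f(A,j)/K_\ell$ to the load.

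Both contributions vanish unless $\tau_\ell\ge d/800$. Each is therefore at most

$$\frac{D_1}{D_0\Lambda\sqrt{dL}}\,f(A,j),$$

where $D_1$ depends only on $\gamma$. The mass and the load are sums of independent nonnegative contributions. By Chernoff's bounds, we can choose $D_0$, depending only on $\gamma$, so that each of the two conditions of Lemma A1 fails for this pair with probability at most $\exp(-6\Lambda\sqrt{dL})$.

The number of pairs of level $d$ is

$$d\binom nd\le\exp\big(2d\ln(en/d)\big)\le\exp\big(4\Lambda\sqrt{dL}\big),$$

because $d\ln(en/d)=d\Lambda+d\ln(L/d)$ and $\ln y\le\sqrt y$. The total failure probability is at most $2\sum_{d\ge1}e^{-2d}<1$. Hence some outcome satisfies all the conditions.

*Step 5: The model.* Lemma A1 now gives a CTC model on the sampled rankings, with consideration sets of size at most $L$. Its flows equal $f$ up to level $L$ and vanish at higher levels. These are also the flows of the logit list cut off after $L$ entries, so by (A1) the two have the same choice probabilities.

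The cut matters only if the logit list has more than $L$ entries. By (A2), this has probability at most $q^{L+1}$, and it is impossible when $L=n$. □

### A2.2. The lower bounds

We use the following consequence of the two-constant theorem (Ransford 1995, Section 4.3), applied to the unit disc slit along $[0,1]$. There is an absolute constant $b\in(0,1)$ such that a polynomial bounded in modulus by $1$ on the closed unit disc, and by $\varepsilon\le1$ on $[0,1]$, is bounded by $\varepsilon^b$ on $\{|z|\le1/2\}$. Put $\beta=b^2$.

For a list and a set $W\subseteq N$, let $I_W$ and $O_W$ count the entries inside and outside $W$. Let $F_W$ be the length of the longest prefix contained in $W$.

**Lemma A5.** *Suppose two list distributions induce choice models within distance $\varepsilon$. Then, for every $W$, their probabilities of $\{I_W=i,\ O_W=i'\}$ differ by at most $2^{i+i'+1}\varepsilon^\beta$. Their probabilities of $\{F_W=i\}$ differ by at most $2^{i+1}\varepsilon^\beta$.*

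*Proof:* Form a random offer set by independently omitting each product in $W$ with probability $y$, and each other product with probability $z$. The no-purchase probability is $\mathbb E[y^{I_W}z^{O_W}]$. Half the difference between the two such polynomials is therefore bounded by $\varepsilon$ on $[0,1]^2$. It is also bounded by $1$ for complex $|y|,|z|\le1$.

Applying the fact above in $y$ and then in $z$ bounds it by $\varepsilon^\beta$ for $|y|,|z|\le1/2$. Cauchy's coefficient estimate gives the first claim.

When $z=0$, the probability of not buying a product in $W$ is $\mathbb E[y^{F_W}]$. The same argument in one variable gives the second claim. □

**Proof of Proposition 2:** Let

$$\theta=\ln(1/q)\in(0,1),\qquad x_0=\frac{1-\theta}{4},\qquad \delta=\frac{x_0^2}{2},\qquad \alpha=\frac{\delta^2}{4},$$

and let $m=\lfloor\min\{\alpha n_*,\ (\beta/4)\ln(1/\varepsilon)\}\rfloor$. Consider a CTC model within distance $\varepsilon$ of $\mathbb P$, with rankings $\sigma_1,\dots,\sigma_K$. It suffices to show that

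$$K\ge\frac{1-q}{8}\,e^{\delta^2m}.\tag{A14}$$

This is trivial for $m=0$, so assume $m\ge1$. Any $m$ products then have total weight at most $\alpha V\le x_0V$.

For each $h$, take the shortest bottom segment of products in $\sigma_h$ with weight at least $x_0V$. Its weight is $x_hV$ for some $x_h\in[x_0,2x_0]$. Let $W_h$ be the remaining products, and let $a_h=\lceil(1-x_h-\delta)m\rceil$. Define the events

$$E=\{\text{the list has length }m\},\qquad E_h'=E\cap\{I_{W_h}<a_h\},\qquad E_h''=\{F_{W_h}\ge a_h\}.$$

Every subsequence of $\sigma_h$ has $F_{W_h}=I_{W_h}$. In the CTC model, therefore,

$$\Pr(E)\le\sum_{h=1}^K\big(\Pr(E_h')+\Pr(E_h'')\big).\tag{A15}$$

We now estimate the same probabilities for the logit list. Put $q_-=(1-\alpha)q$ and $q_+=q/(1-\alpha)$, so that $q_+/q_-\le e^{\delta^2}$. When $|A|\le m$, the denominator in (A2) lies between $(1-\alpha)(1+V)$ and $1+V$. At each such step:

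- the list continues with probability at least $q_-$;
- it stops with probability at least $1-q$;
- it adds a given product $j$ with probability at most $q_+v_j/V$.

It follows that $\Pr(E)\ge(1-q)q_-^m$. Summing over sequences of $m$ products and applying Hoeffding's inequality gives

$$\Pr(E_h')\le q_+^m\Pr\big(\mathrm{Bin}(m,1-x_h)<a_h\big)\le q_+^me^{-2\delta^2m}\le q_-^me^{-\delta^2m}.$$

Similarly, $\Pr(E_h'')\le(q_+(1-x_h))^{a_h}$. Using $\ln(1-x_h)\le-x_h$, we obtain

$$\begin{aligned}
\frac1m\ln\frac{(q_+(1-x_h))^{a_h}}{q_-^m}
&\le\delta^2-x_h(1-x_h-\delta)+(x_h+\delta)\theta\\
&\le\delta^2+2\delta-x_h(4x_0-x_h)\\
&\le\delta^2+2\delta-2x_0^2\ \le\ -\delta^2 .
\end{aligned}$$

Thus $\Pr(E_h'')\le q_-^me^{-\delta^2m}$ as well.

By Lemma A5, the probability of each of $E$, $E_h'$, and $E_h''$ differs between the two models by at most $(m+1)2^{m+1}\varepsilon^\beta\le2\cdot4^m\varepsilon^\beta$. For $E_h''$, we apply the lemma to its complement. Since $\varepsilon^\beta\le e^{-4m}$ and $q_-\ge1/3$, this error is at most $2q_-^me^{-m}$.

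Substituting into (A15) and dividing by $q_-^m$ yields

$$1-q\le2Ke^{-\delta^2m}+2(2K+1)e^{-m}\le8Ke^{-\delta^2m},$$

which is (A14). □

**Proof of Proposition 3:** The identity $\int_0^\infty(tg_A)'\,dt=0$ and (A4) give $(1+V)\int tg_A\ge(|A|+1)\lambda(A)$. Since $w_i(t)\ge v_it$, it follows that

$$\lambda(A\cup\{i\})\ge p\,(|A|+1)\,\lambda(A)\qquad\text{for }i\notin A.\tag{A16}$$

Suppose an exact representation has $K\le n^2/(2r^2)$ rankings. In particular, $r\le n$. Let $B_h$ be the bottom $r$ products of $\sigma_h$. Some product $k$ belongs to at most $Kr/n$ of these sets. Let $Z$ be the union of $\{k\}$ and all the sets $B_h$ containing $k$. Then $|Z|\le\max\{1,Kr^2/n\}\le n/2$.

Put $W=N\setminus Z$. For $Y\subseteq Z$, define $\Gamma(Y)=\sum_{A\subseteq Y}\lambda(W\cup A)$. Because $|W|\ge n/2$, (A16) gives

$$\Gamma(Y\cup\{i\})\ge(1+np/2)\,\Gamma(Y)\qquad\text{for }i\in Z\setminus Y.\tag{A17}$$

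Let $E$ be the event that the list contains $k$ and contains all of $W$ before $k$. The representation has the MNL flows, so (A3) gives $\Pr(E)=v_k\Gamma(Z\setminus\{k\})$.

Suppose $\sigma_h$ produces a list in $E$. It then ranks all of $W$ above $k$. Let $B_h'$ be the bottom segment formed by $B_h$, the product $k$, and all products below $k$. We claim that $B_h'\subseteq Z$. The products below $k$ lie in $Z$. If $k\in B_h$, then $B_h\subseteq Z$ by construction. Otherwise all of $B_h$ is below $k$, and the claim again holds.

The entries of the list outside $B_h'$ therefore form a prefix whose set is $W\cup A$ for some $A\subseteq Z\setminus B_h'$.

The probability that a given nonempty set $A'$ forms a prefix is $\sum_{j\in A'}f(A'\setminus\{j\},j)$. It thus equals its value for the logit list, which by (A2) is $(1+V-v(A'))\lambda(A')\le(1+V)\lambda(A')$. Hence $\sigma_h$ contributes at most $(1+V)\Gamma(Z\setminus B_h')$ to $\Pr(E)$.

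Since $k\in B_h'$ and $|B_h'|\ge r$, (A17) gives

$$v_k\,\Gamma(Z\setminus\{k\})\le K(1+V)\,(1+np/2)^{-(r-1)}\,\Gamma(Z\setminus\{k\}).$$

Therefore $K\ge p\,(1+np/2)^{r-1}\ge n^2$, contradicting $K\le n^2/(2r^2)$. □
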